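\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\operatorname{op}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\NG}{\mathrm{NoisyCov}}

\title{Differentially Private Covariance in Feature Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give two polynomial-time algorithms for finding the principal components of a kernel covariance operator under concentrated differential privacy (zCDP). From $n$ samples in the $d$-dimensional unit ball, the first algorithm attains error $\tilde O(\sqrt d/n+1/\sqrt n)$ for polynomial kernels, Gaussian kernels, and every kernel computed by a small circuit of sums and products. The degree and the bandwidth enter only through polylogarithmic factors, whereas the Gaussian mechanism has error of order $d^{k/2}/n$ at degree $k$. For polynomial and Gaussian kernels we prove a matching lower bound at every sample size. Thus, for a fixed privacy parameter, private kernel PCA costs no more than private linear PCA, up to logarithms. The second algorithm extends this rate to all H\"older-continuous dot-product kernels, through a release that does not depend on the kernel. The same release estimates all moment tensors of order below $K$ at once, with an overhead polylogarithmic in $K$.
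\end{abstract}

\section{Introduction}

Let $\X=(X_1,\dots,X_n)$ be the records of $n$ individuals, each a point of the Euclidean unit ball $\B_d\subset\R^d$. Dong, Liang and Yi~\cite{DLY22} showed that $\frac1n\sum_iX_iX_i^T$ can be estimated under zCDP with Frobenius error\footnote{The notation $\tilde O$ hides factors polylogarithmic in the sample size, the dimension, the inverse failure probability, and the size, degree or inverse bandwidth of the kernel. In the introduction the privacy parameter is a constant.} $\tilde O(d^{1/4}/\sqrt n)$. About $\sqrt d$ records therefore suffice, although the matrix has $d^2$ entries. Their proof rests on a fact about principal components: the $j$th private eigenvector captures the $j$th eigenvalue up to an additive $\tilde O(\sqrt d/n)$.

We ask whether this remains possible, in polynomial time, when the records first pass through a nonlinear map. Let $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ be a kernel whose feature map $\phi$ takes values in the unit ball of a Hilbert space $\mathcal H$. The empirical and population covariance operators are
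\[
\bSigma(\X)=\frac1n\sum_i\phi(X_i)\phi(X_i)^T,\qquad
\bSigma(\D)=\mathbf E_{X\sim\D}\,\phi(X)\phi(X)^T .
\]
Finding their eigenvectors is the kernel PCA problem~\cite{SSM98}. We require additive forms of the two usual guarantees (cf.~\cite{MM15}), the first of which is the one proved in~\cite{DLY22}.

\begin{definition}\label{def:acc}
Let $v_1,\dots,v_q\in\mathcal H$ be orthonormal, put $v_j=0$ for $j>q$, and let $\Pi_j$ be the orthogonal projection onto the span of $v_1,\dots,v_j$. The family is \emph{$\alpha$-accurate for $\bSigma$} if, for every $j\ge1$,
\[
\langle v_j,\bSigma v_j\rangle\ge\lambda_j(\bSigma)-\alpha
\qquad\text{and}\qquad
\|(I-\Pi_j)\bSigma(I-\Pi_j)\|\le\lambda_{j+1}(\bSigma)+\alpha .
\]
\end{definition}

Since $\mathcal H$ is huge, an algorithm returns the $v_j$ implicitly, in a form that allows $\langle v_j,\phi(x)\rangle$ to be evaluated in polynomial time at any $x$. The Gaussian mechanism~\cite{DTTZ14} gives $\alpha=\tilde O(\sqrt{\dim\mathcal H}/n)$. This is of order $d^{k/2}/n$ for a polynomial kernel of fixed degree $k$, and is vacuous for the Gaussian kernel.

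\subsection{A Compositional Algorithm}

Many kernels are built from simple ones by averaging and multiplying. If $\kappa$ is computed from $d$-dimensional kernels by a circuit with $s$ such gates, our first algorithm runs in time $\poly(n,d,s)$ and achieves
\begin{equation}\label{eq:main}
\alpha=\tilde O\left(s^3\left(\frac{\sqrt d}{n}+\frac1{\sqrt n}\right)\right)
\end{equation}
for both $\bSigma(\X)$ and $\bSigma(\D)$ (Theorem~\ref{th:circuit}). A polynomial kernel of degree $k$ has $s=O(\log k)$. A Gaussian kernel of bandwidth $\sigma\le1$ reduces to a circuit with $s=O(\log(n/\sigma))$.

The algorithm compresses the features after every gate. The difficulty is that an error made at one gate may be used $2^{\Omega(s)}$ times by later gates. With ordinary PCA as the compression step, the resulting bound is polynomial in the degree. We instead make the \emph{normalized} residuals have a small covariance. This property passes to tensor powers of any order without loss (Lemma~\ref{lm:relative}).

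\paragraph{Implication for the minimax rate.}
Theorem~\ref{th:lower} shows that both terms of \eqref{eq:main} are necessary for $\bSigma(\D)$, for each of these polynomial and Gaussian kernels and regardless of running time. The minimax error of private kernel PCA is therefore
\[
\tilde\Theta\big(\min\{1,\ \sqrt d/n+1/\sqrt n\}\big)
\]
for all $n$ and all $d$ above an absolute constant, and it is attained in polynomial time. In particular, privacy costs only logarithmic factors once $n\ge d$, even when $\mathcal H$ is infinite-dimensional.

\subsection{A Kernel-oblivious Algorithm}

A \emph{dot-product kernel} has the form $\sum_{k\ge0}a_k\langle x,y\rangle^k$ with $a_k\ge0$ and $\sum_ka_k\le1$. Up to scaling, these are exactly the continuous functions of the inner product that are positive definite on spheres of every dimension~\cite{Sch42}. Such a kernel need not have a small circuit.

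Our second algorithm releases one low-dimensional map $h$, together with linear maps $L_k$, such that $L_kh(X_i)$ approximates $X_i^{\otimes k}$, in a spectral sense over the dataset, for \emph{all} $k<K$ simultaneously. Its running time and error are polylogarithmic in $K$. The kernel may be chosen afterwards. One more use of the Gaussian mechanism then gives its principal components with error $\tilde O(\sqrt d/n+1/\sqrt n)+\sum_{k\ge K}a_k$ (Theorem~\ref{th:universal}). This settles the minimax rate for the Laplace and arc-cosine kernels on the sphere as well.

\paragraph{Implication for moment tensors.}
The same release estimates every $M_k=\frac1n\sum_iX_i^{\otimes k}$, $k<K$, with Frobenius error $\tilde O(d^{1/4}/\sqrt n+n^{-1/4})$. For $d\ge n$, all these moments together cost what the covariance alone costs in~\cite{DLY22}. Appendix~\ref{app:frob} shows that the worst-case bounds of~\cite{DLY22} are tight, so our bound is optimal in that range.

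Our optimality claims have two limits. For $n>d$, we do not know whether efficient algorithms need the term $n^{-1/4}$ for moments, or the term $1/\sqrt n$ for the empirical operator $\bSigma(\X)$. Also, under $\rho$-zCDP our $1/\sqrt n$ term carries a factor $\rho^{-1/4}$ that the lower bound does not.

\section{Related Work}

Private PCA and covariance estimation for the linear kernel are studied in~\cite{KT13,DTTZ14,ADK19,DLY22}. Under pure-DP, Nikolov~\cite{Nik23} obtained the optimal Frobenius error. d'Orsi, Novikov and McKelvie~\cite{dNM26} obtained the optimal error in all Schatten norms. They also proved lower bounds for higher moments and left matching algorithms open. Applied in feature space, the general worst-case bounds in these papers grow polynomially with $\dim\mathcal H$.

Private kernel methods usually work with random features~\cite{CMS11,WNM23} or add a Gaussian process~\cite{HRW13}. These methods can avoid any dependence on $d$, but their outputs are not vectors of controlled norm in $\mathcal H$. For the linear kernel, this is the difference between the principal components of a random projection of the data and those of the data itself. By Theorem~\ref{th:lower}, no post-processing bridges this difference without a cost in $d$. Kernel means in the norm of $\mathcal H$ are considered in~\cite{BTS18}, and~\cite{DHZ26} gives rates in fixed dimension.

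For Boolean data scaled to unit norm, the Frobenius error of $M_k$ is the root-mean-square error of the $k$-wise parities. Convex relaxations achieve $\tilde O(d^{k/8}/\sqrt n)$ in time $d^{O(k)}$~\cite{DNT15,CdE24}. Boedihardjo, Strohmer and Vershynin~\cite{BSV22} project onto leading eigenvectors and transfer a bound on second moments to higher moments. Their method produces synthetic data, with error of order $4^k\sqrt{\log\log n/\log n}$. It is the closest precedent in the privacy literature for our use of PCA.

Several of our tools come from outside privacy. Recursive compression of tensors is the basis of the hierarchical and tensor-train SVD~\cite{Gra10,Ose11}, and is used for implicit moment estimation in~\cite{LL22,DK24}. Polynomial kernels are sketched along a tree, or by repeated squaring, in~\cite{AKK20,SWYZ21}, with sketch sizes polynomial in the degree. Kernel circuits are a form of the compositional kernels of~\cite{DFS16}. Repeatedly rescaling what has not yet been captured is also reminiscent of private preconditioning~\cite{KLSU19}. To our knowledge, Lemma~\ref{lm:relative} and the construction of Section~\ref{sec:universal} are new.

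\section{Preliminaries}

We assume $n\ge2$, $0<\rho\le1$ and $0<\beta<1$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a linear map. Eigenvalues are listed in decreasing order, and those of a positive semidefinite operator are padded with zeros. Running times count arithmetic operations, with exact eigendecomposition and Gaussian sampling.

\subsection{Differential Privacy}

Two datasets are neighbors if one is obtained from the other by replacing a record.

\begin{definition}[zCDP \cite{BS16}]
A mechanism $\mathcal M$ is $\rho$-zCDP if, for all neighbors $\X,\X'$ and all $a>1$, the R\'enyi divergence of order $a$ of $\mathcal M(\X)$ from $\mathcal M(\X')$ is at most $\rho a$.
\end{definition}

\begin{lemma}[\cite{BS16}]\label{lm:zcdp}
Adding independent $\mathcal N(0,\Delta^2/(2\rho))$ noise to the coordinates of a query with $\ell_2$-sensitivity $\Delta$ is $\rho$-zCDP. The parameters $\rho$ add under adaptive composition. If two datasets differ in $b$ records, the outputs of a $\rho$-zCDP mechanism have KL divergence at most $\rho b^2$.
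\end{lemma}

Our algorithms access the data through at most $m$ calls to one routine, where $m$ is fixed in advance. Let $w_i\in\B_D$ be a function of $X_i$ and of the outputs of earlier calls. Define
\[
\NG(w_1,\dots,w_n)=\sum_iw_iw_i^T+\sqrt{m/\rho}\cdot Z,
\]
where $Z$ is symmetric with independent standard Gaussians on and above the diagonal. Replacing a record changes the sum by at most $\sqrt2$ in Frobenius norm. By Lemma~\ref{lm:zcdp}, the $m$ calls together are $\rho$-zCDP. This proves all our zCDP claims.

\subsection{Sequences of Vectors}

For vectors $w_1,\dots,w_n$ in a Hilbert space, let $\op(w_i)$ be the operator norm of the matrix with these columns. Thus $\op(w_i)^2$ is the norm both of $\sum_iw_iw_i^T$ and of the Gram matrix $(\langle w_i,w_j\rangle)_{ij}$. We write $\op_J$ when only the indices in $J$ are kept.

The triangle inequality holds, as do $\op(Lw_i)\le\|L\|\op(w_i)$ and $\op(w_i)^2\le\sum_i\|w_i\|^2$. Moreover, $\op^2$ is subadditive over a partition of the indices and over an orthogonal decomposition of the space.

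\begin{lemma}[Schur]\label{lm:schur}
$\op(u_i\otimes v_i)\le\op(u_i)\cdot\max_i\|v_i\|$, and likewise with the factors exchanged.
\end{lemma}
\begin{proof}
Let $G,H$ be the two Gram matrices and let $\circ$ be the entrywise product. The Schur product theorem gives $G\circ H\preceq(\|G\|I)\circ H$.
\end{proof}

The next lemma reduces PCA to finding a subspace with a small residual.

\begin{lemma}\label{lm:pca}
Let $W:\R^q\to\mathcal H$ be an isometry with $\op((I-WW^T)\phi(X_i))^2\le E$. Let $S=nW^T\bSigma(\X)W$, and let $\tilde S$ be symmetric with $\|\tilde S-S\|\le\theta$ and ordered orthonormal eigenvectors $z_j$. Then the vectors $v_j=Wz_j$ are $(E+2\theta)/n$-accurate for $\bSigma(\X)$.
\end{lemma}
\begin{proof}
Write $\bSigma=\bSigma(\X)$. The Gram matrix of the $\phi(X_i)$ is the sum of those of the $W^T\phi(X_i)$ and of the residuals. Weyl's inequality therefore gives $n\lambda_j(\bSigma)-E\le\lambda_j(S)\le n\lambda_j(\bSigma)$ for all $j$. This proves the first condition for $j>q$. For $j\le q$ it follows from
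\[
n\langle v_j,\bSigma v_j\rangle=z_j^TSz_j\ge\lambda_j(\tilde S)-\theta\ge\lambda_j(S)-2\theta .
\]
For the second condition, split $I-\Pi_j$ orthogonally as $(I-WW^T)+(WW^T-\Pi_j)$. The first part contributes at most $E$ to $\op^2$. The second vanishes if $j\ge q$, and otherwise contributes at most $\lambda_{j+1}(\tilde S)+\theta\le n\lambda_{j+1}(\bSigma)+2\theta$.
\end{proof}

\subsection{Concentration Inequalities}\label{sec:conc}

A $D\times D$ matrix $Z$ as above satisfies $\|Z\|=O(\sqrt{D+\log(1/\beta)})$ with probability $1-\beta$~\cite[Section 4.4]{Ver18}. Put $\nu=C\sqrt{m\log(2m/\beta)/\rho}$ for a large absolute constant $C$. Conditioning on earlier outputs and taking a union bound, with probability $1-\beta$ every call in dimension $D$ has error at most $\nu\sqrt D$ in operator norm.

Given an integer $T\ge1$, to be chosen later, set
\begin{equation}\label{eq:params}
\theta=\nu\sqrt d+\sqrt{2\nu Tn},\qquad r=Tn/\theta,\qquad D_0=\max\{d,4r^2\}.
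\end{equation}
Then $\theta\ge1$ and $\nu\sqrt{D_0}\le\theta$. Our utility proofs are deterministic on the following event, which has probability at least $1-\beta$:
\begin{equation}\label{eq:good}
\text{for every integer $j\ge1$, each call in dimension at most $jD_0$ has error at most $j\theta$.}
\end{equation}

If the $X_i$ are drawn independently from $\D$, then $\mathbf E\|\bSigma(\X)-\bSigma(\D)\|_F^2\le1/n$. McDiarmid's inequality gives, with probability $1-\beta$,
\begin{equation}\label{eq:sampling}
\|\bSigma(\X)-\bSigma(\D)\|\le\big(1+\sqrt{\log(1/\beta)}\big)/\sqrt n .
\end{equation}
Passing from $\bSigma(\X)$ to $\bSigma(\D)$ increases $\alpha$ by at most twice this amount.

\section{Compositional Algorithm}

\subsection{Compression with Normalized Residuals}

Suppose that projecting a unit vector $w$ loses a $1/k$ fraction of its squared norm. Then projecting each factor of $w^{\otimes k}$ loses a constant fraction. Short residuals can therefore matter as much as long ones, and Algorithm~\ref{alg:rel} gives them equal weight.

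\begin{algorithm}[h]
\caption{$\mathrm{RelativePCA}$}\label{alg:rel}
\begin{algorithmic}[1]
\REQUIRE $w_1,\dots,w_n\in\R^D$ with $D\le D_0$; parameters $T,\theta$.
\STATE $V_0\gets\{0\}$
\FOR{$t=1,\dots,T$}
\STATE $y_i\gets$ the projection of $w_i$ onto $V_{t-1}^\perp$, scaled to unit norm if nonzero
\STATE $\tilde S\gets\NG(y_1,\dots,y_n)$, computed in an orthonormal basis of $V_{t-1}^\perp$
\STATE $V_t\gets$ the span of $V_{t-1}$ and the eigenvectors of $\tilde S$ with eigenvalue above $2\theta$, keeping at most $\lfloor n/\theta\rfloor$ of them
\ENDFOR
\RETURN a matrix $U$ whose columns are an orthonormal basis of $V_T$
\end{algorithmic}
\end{algorithm}

The output always has at most $r$ columns.

\begin{lemma}\label{lm:relative}
Assume \eqref{eq:good} and let $P=UU^T$. For any finitely many integers $0\le k_a\le\Delta$ and any vectors $z_{i,a}$, put
\[
\Phi_i=\bigoplus_a w_i^{\otimes k_a}\otimes z_{i,a},\qquad
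\Phi_i'=\bigoplus_a(Pw_i)^{\otimes k_a}\otimes z_{i,a}.
\]
If $\|\Phi_i\|\le1$ for all $i$, then $\op(\Phi_i-\Phi_i')^2\le12T\theta+n\Delta4^{-T}$.
\end{lemma}

\begin{proof}
Let $P_t$ be the projection onto $V_t$, and let $e_{i,t}=(I-P_t)w_i$. In round $t$, the matrix $\sum_iy_iy_i^T$ has trace at most $n$. It thus has at most $n/\theta$ eigenvalues above $\theta$, and line 5 keeps every eigenvector of $\tilde S$ above $2\theta$. Consequently,
\[
\op\big((I-P_t)y_i\big)^2\le3\theta .
\]
Put $i$ in $J_t$ if $t$ is the first round in which $\|e_{i,t}\|>\frac12\|e_{i,t-1}\|$. Put $i$ in $J_0$ if there is no such round. For $i\in J_t$ with $t\ge1$, the unit vector $\hat e_i=e_{i,t}/\|e_{i,t}\|$ equals $(I-P_t)y_i$ times a positive scalar smaller than $2$. Hence
\begin{equation}\label{eq:normalized}
\op_{J_t}(\hat e_i)^2\le12\theta .
\end{equation}

The maps $Q_t=\bigoplus_aP_t^{\otimes k_a}\otimes I$ are increasing orthogonal projections. For every $t$ we have
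\[
\Phi_i-\Phi_i'=(I-Q_T)\Phi_i=(I-Q_T)(I-Q_t)\Phi_i .
\]
On $J_t$ it therefore suffices to bound $(I-Q_t)\Phi_i$. Telescoping gives
\[
(I-Q_t)\Phi_i=\bigoplus_a\sum_{b=0}^{k_a-1}(P_tw_i)^{\otimes b}\otimes e_{i,t}\otimes w_i^{\otimes(k_a-1-b)}\otimes z_{i,a}.
\]
The term $(a,b)$ has its first $b$ factors in $V_t$ and the next one in $V_t^\perp$. So the terms lie in mutually orthogonal subspaces that do not depend on $i$. In each of these subspaces, move the factor $V_t^\perp$ to the front. This defines one isometry, under which $(I-Q_t)\Phi_i$ becomes $\hat e_i\otimes c_i$ for some vector $c_i$. Since $\hat e_i$ is a unit vector,
\[
\|c_i\|=\|(I-Q_t)\Phi_i\|\le1 .
\]
Lemma~\ref{lm:schur} and \eqref{eq:normalized} now give $\op_{J_t}(\Phi_i-\Phi_i')^2\le12\theta$.

For $i\in J_0$ we have $\|e_{i,T}\|\le2^{-T}\|w_i\|$. Thus $\|\Phi_i'\|^2\ge(1-4^{-T})^\Delta\|\Phi_i\|^2$, and $\|\Phi_i-\Phi_i'\|^2\le\Delta4^{-T}$. Summing over $J_0,\dots,J_T$ proves the lemma.
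\end{proof}

\subsection{Kernel Circuits}

\begin{definition}
A \emph{kernel circuit} of size $s$ is a sequence of feature maps $\phi_1,\dots,\phi_s$ with output $\phi=\phi_s$. Each $\phi_g$ is one of the following, where $a,b<g$:
\begin{itemize}
\item an \emph{input}: a public, polynomial-time computable map into a unit ball of dimension at most $d$;
\item a \emph{sum}: $\sqrt\lambda\,\phi_a\oplus\sqrt{1-\lambda}\,\phi_b$ with $\lambda\in[0,1]$, whose kernel is $\lambda\kappa_a+(1-\lambda)\kappa_b$;
\item a \emph{product}: $\phi_a\otimes\phi_b$, whose kernel is $\kappa_a\kappa_b$.
\end{itemize}
\end{definition}

Algorithm~\ref{alg:circuit} keeps a compressed feature map $f_g$ for every gate. It uses $T=s+\lceil\log_2n\rceil$ and $m=sT+1$.

\begin{algorithm}[h]
\caption{$\mathrm{CircuitCov}$}\label{alg:circuit}
\begin{algorithmic}[1]
\REQUIRE data $\X$; a kernel circuit of size $s$; parameters $\rho,\beta$.
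\FOR{$g=1,\dots,s$}
\STATE define $w_g$ as $\phi_g$, $\sqrt\lambda f_a\oplus\sqrt{1-\lambda}f_b$, or $f_a\otimes f_b$, according to the type of gate $g$
\STATE $U_g\gets\mathrm{RelativePCA}(w_g(X_1),\dots,w_g(X_n))$, and $f_g\gets U_g^Tw_g$
\ENDFOR
\RETURN $U_1,\dots,U_s$ and the ordered eigenvectors $z_j$ of $\NG(f_s(X_1),\dots,f_s(X_n))$
\end{algorithmic}
\end{algorithm}

Each $f_g$ has norm at most $1$ and dimension at most $r$, so each $w_g$ has dimension at most $D_0$. Let $Y_g$ be $I$, $W_a\oplus W_b$, or $W_a\otimes W_b$ according to the type of the gate, and let $W_g=Y_gU_g$. By induction, $Y_g$ and $W_g$ are isometries, $w_g=Y_g^T\phi_g$, and $f_g=W_g^T\phi_g$. The output represents the orthonormal vectors $v_j=W_sz_j$. They are evaluated through $\langle v_j,\phi(x)\rangle=\langle z_j,f_s(x)\rangle$.

\begin{lemma}\label{lm:circuit}
Assume \eqref{eq:good} and put $\zeta=\sqrt{13sT\theta}$. Then $\op\big((I-W_gW_g^T)\phi_g(X_i)\big)\le\zeta$ for every gate $g$.
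\end{lemma}

\begin{proof}
We switch on the compressions one at a time. For $0\le c\le s$, define orthogonal projections $Q_g^{c}$ as follows. If $g\le c$, let $Q_g^c=W_gW_g^T$. If $g>c$, let $Q_g^c$ be $I$, $Q_a^c\oplus Q_b^c$, or $Q_a^c\otimes Q_b^c$ according to the type of the gate. Then $Q_g^0=I$ and $Q_g^s=W_gW_g^T$.

We have $Q_c^c=W_cW_c^T\preceq Y_cY_c^T=Q_c^{c-1}$, so induction on $g$ gives $Q_g^c\preceq Q_g^{c-1}$. The differences $Q_g^{c-1}-Q_g^c$ are thus projections onto mutually orthogonal subspaces. It remains to show that each contributes at most $13T\theta$ to $\op^2$.

Fix $c$, and let $w_i=w_c(X_i)$ and $P=U_cU_c^T$. We claim that, up to an isometry independent of $i$, the pair
\[
\big(Q_g^{c-1}\phi_g(X_i),\ Q_g^{c}\phi_g(X_i)\big)
\]
has the form $(\Phi_i,\Phi_i')$ of Lemma~\ref{lm:relative}, with exponents at most $2^g$.

If $g<c$, or if $g>c$ is an input, the two vectors coincide and we take exponent $0$. If $g=c$, the pair is $(Y_cw_i,Y_cPw_i)$ and we take exponent $1$. A sum gate preserves the form, with its weights absorbed into the $z_{i,a}$. A product gate also preserves it: distribute $\otimes$ over $\oplus$ and reorder the factors, which at most doubles the largest exponent. This proves the claim.

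Since $\|\phi_g\|\le1$, Lemma~\ref{lm:relative} bounds the contribution by $12T\theta+n2^s4^{-T}\le13T\theta$.
\end{proof}

\begin{theorem}\label{th:circuit}
For any kernel circuit of size $s$, $\mathrm{CircuitCov}$ is $\rho$-zCDP and runs in time $\poly(n,d,s)$. For every $\X$, with probability at least $1-\beta$ its output is $\alpha$-accurate for $\bSigma(\X)$, where
\[
\alpha=\frac{(13sT+2)\theta}{n}=\tilde O\left(s^3\left(\frac{\sqrt d}{\sqrt\rho\,n}+\frac1{\rho^{1/4}\sqrt n}\right)\right).
\]
If $\X\sim\D^n$, the same $\tilde O$ bound holds for $\bSigma(\D)$ with probability at least $1-2\beta$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lm:pca} with $W=W_s$ and $E=\zeta^2$, and substitute \eqref{eq:params}. The population bound follows from \eqref{eq:sampling}. All matrices that the algorithm decomposes have dimension at most $D_0=O(d+Tn)$.
\end{proof}

\begin{example}[Polynomial kernels]
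The kernels $\langle x,y\rangle^k$ and $((1+\langle x,y\rangle)/2)^k$ have circuits of size $O(\log(2k))$, by repeated squaring.
\end{example}

\begin{example}[Gaussian kernels]
Let $\kappa(x,y)=\exp(-\|x-y\|^2/(2\sigma^2))$ on $\B_d$, with $\sigma\le1$. Let $N$ be the least power of two with $N\ge n/\sigma^4$, and put $\eta=1/(N\sigma^2)$. Then $\xi^{\otimes N}$ is a feature map of $\kappa$, where
\[
\xi(x)=e^{-\eta\|x\|^2/2}\bigoplus_{k\ge0}\sqrt{\eta^k/k!}\;x^{\otimes k},\qquad\|\xi(x)\|=1 .
\]
Let $\xi'(x)\in\B_{d+1}$ consist of the blocks $k=0,1$. With $u=\eta\|x\|^2$ we have $\|\xi'(x)\|^2=e^{-u}(1+u)\ge1-\eta^2$. So $\xi'(x)^{\otimes N}$ is the projection of $\xi(x)^{\otimes N}$ onto a fixed subspace, and the squared norm lost is at most $N\eta^2\le1/n$.

Run $\mathrm{CircuitCov}$ on $(\xi')^{\otimes N}$, a circuit of size $O(\log(n/\sigma))$ with input dimension $d+1$. Lemma~\ref{lm:pca} applies to the exact Gaussian feature map with $E=\zeta^2+1$, so the $\tilde O$ bounds of Theorem~\ref{th:circuit} hold for $\kappa$.
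\end{example}

\section{Kernel-oblivious Algorithm}\label{sec:universal}

Fix $K=2^\ell$ with $\ell\ge1$. Treating each power $x^{\otimes k}$ separately would divide the privacy budget into $K$ parts. The \emph{average} of the kernels $\langle x,y\rangle^k$ does have a small circuit, but extracting one block of its feature map magnifies errors by $\sqrt K$. We show that, on any $n$ points, there is a different linear map that recovers a given power and has norm only $O(\log n)$. We then learn such maps for all $k$ from $\ell^2$ shared pieces.

\subsection{One Power from an Average of Powers}

Put $p=\lceil\ln n\rceil$ and $B=5p$. For an integer $M\ge1$, define
\[
\psi_M(x)=M^{-1/2}\bigoplus_{q=0}^{M-1}x^{\otimes q}.
\]

\begin{lemma}\label{lm:poly}
For every $N\ge1$ there are $c_0,\dots,c_{2N}$ with $|c_q|\le8p^2/N$ and $|t^N-\sum_qc_qt^q|\le1/n$ for all $t\in[-1,1]$.
\end{lemma}

\begin{proof}
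If $N<4p$, use $t^N$ itself. Otherwise let $\omega=\lfloor N/(4p)\rfloor\ge N/(8p)$, and take the Fej\'er-type filter
\[
F(t)=\frac1{\omega^2}\sum_{a,b=0}^{\omega-1}t^{2(a-b)},\qquad
\sum_qc_qt^q=t^N\big(1-(1-F(t))^p\big).
\]
All exponents on the right lie in $[N/2,3N/2]$.

On the complex unit circle, $F$ takes values in $[0,1]$ and has mean $1/\omega$. There $0\le1-(1-F)^p\le pF$, so the formula for Fourier coefficients gives $|c_q|\le p/\omega\le8p^2/N$.

For real $t$ with $|t|=e^{-u}$ and $u\ge0$, put $z=2\omega u$. Then $0\le F(t)-1\le\cosh z-1\le ze^z$, and $|t|^N\le e^{-2pz}$. Hence
\[
|t^N(1-F(t))^p|\le(ze^{-z})^p\le e^{-p}\le1/n .
\]
The case $t=0$ follows by continuity.
\end{proof}

\begin{lemma}\label{lm:decode}
For every $\X\in\B_d^n$ and $N\ge1$ there is a linear map $A$ with $\|A\|\le B$ and
\[
\op\big(X_i^{\otimes N}-A\psi_{2N+1}(X_i)\big)\le1 .
\]
\end{lemma}

\begin{proof}
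Let $G$ be the Gram matrix of the $X_i$. Its entrywise powers $G^{\circ q}$ are positive semidefinite. An $n\times n$ matrix with entries bounded by $1/n$ has norm at most $1$, so Lemma~\ref{lm:poly} gives
\[
G^{\circ N}\preceq\sum_qc_qG^{\circ q}+I\preceq\frac{B^2}{2N+1}\sum_{q=0}^{2N}G^{\circ q}+I .
\]
The right side is the Gram matrix of the vectors $B\psi_{2N+1}(X_i)\oplus\mathbf e_i$, where $\mathbf e_i$ is the $i$th standard basis vector of $\R^n$. So there is a contraction $[A_1\ A_2]$ that sends these vectors to the $X_i^{\otimes N}$. Take $A=BA_1$. The residuals are then the columns of $A_2$.
\end{proof}

\subsection{Private Regression}

The map $A$ depends on the data, so it must be learned. Given vectors $u_i,v_i$ of norm at most $1$ and a bound $\Lambda\ge1$, the routine $\mathrm{Fit}(u\to v,\Lambda)$ proceeds as follows. It computes the positive part $\hat S$ of
\[
2\cdot\NG\big((u_i\oplus v_i)/\sqrt2\big)+2\theta I .
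\]
Write $C_R=[-R\ \ I]$. The routine returns a matrix $R$ with $\|R\|\le\Lambda$ that minimizes $\|C_R\hat SC_R^T\|$ up to an additive $\theta$. This is a convex problem, solvable in polynomial time by semidefinite programming.

\begin{lemma}\label{lm:fit}
Assume \eqref{eq:good}, and suppose that $u_i\oplus v_i$ has dimension at most $D_0$. For every $R'$ with $\|R'\|\le\Lambda$,
\[
\op(v_i-Ru_i)^2\le\op(v_i-R'u_i)^2+9\Lambda^2\theta .
\]
\end{lemma}

\begin{proof}
Let $S=\sum_i(u_i\oplus v_i)(u_i\oplus v_i)^T$. Then $S\preceq\hat S\preceq S+4\theta I$ and $\|C_RSC_R^T\|=\op(v_i-Ru_i)^2$. Therefore
\[
\op(v_i-Ru_i)^2\le\|C_{R'}\hat SC_{R'}^T\|+\theta\le\op(v_i-R'u_i)^2+4\theta(1+\Lambda^2)+\theta.\qedhere
\]
\end{proof}

\subsection{Universal Features: All Powers from One Release}

Let $\pi_j(x)=x^{\otimes2^j}$. For $0\le j\le l<\ell$ let $M_{l,j}=2^{l+1}+2^j$. We have
\[
\pi_{j+1}=\pi_j\otimes\pi_j,\qquad
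\psi_{2^a+2^b}=\sqrt{\tfrac{2^a}{2^a+2^b}}\;\psi_{2^a}\ \oplus\ \sqrt{\tfrac{2^b}{2^a+2^b}}\;\pi_a\otimes\psi_{2^b}.
\]
Starting from the inputs $\pi_0(x)=x$ and $\psi_1=1$, one circuit of size $s=O(\ell^2)$ thus contains every $\pi_j$ with $j\le\ell$ and every $\psi_{M_{l,j}}$.

Algorithm~\ref{alg:universal} uses $T=s+\lceil\log_2n\rceil$ and $m=sT+\ell^2+2$. One of these calls is held back for a kernel to be chosen later. Each $\mathrm{Fit}$ is applied to the values of the given maps at $X_1,\dots,X_n$.

\begin{algorithm}[h]
\caption{$\mathrm{UniversalCov}$}\label{alg:universal}
\begin{algorithmic}[1]
\REQUIRE data $\X\in\B_d^n$; $K=2^\ell$; parameters $\rho,\beta$.
\STATE run the loop of $\mathrm{CircuitCov}$ on this circuit; let $y_j$ and $u_{l,j}$ be the compressed features of $\pi_j$ and $\psi_{M_{l,j}}$
\FOR{$l=0,\dots,\ell-1$}
\STATE $R_l\gets\mathrm{Fit}(u_{l,0}\to y_l,\ B)$
\FOR{$j=0,\dots,l-1$}
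\STATE $\Lambda_{l,j}\gets\sqrt{M_{l,j+1}/M_{l,j}}$
\STATE $R_{l,j,0}\gets\mathrm{Fit}(u_{l,j+1}\to u_{l,j},\ \Lambda_{l,j})$
\STATE $R_{l,j,1}\gets\mathrm{Fit}(u_{l,j+1}\to y_j\otimes u_{l,j},\ \Lambda_{l,j})$
\ENDFOR
\ENDFOR
\STATE $h\gets1\oplus\bigoplus_{l<\ell}u_{l,l}$
\STATE $\tilde\mu\gets\frac{\ell+1}n$ times the first column of $\NG\big(h(X_i)/\sqrt{\ell+1}\big)$
\RETURN all matrices computed above, and $\tilde\mu$
\end{algorithmic}
\end{algorithm}

The output determines the maps $L_k$. The map $L_0$ reads the first coordinate. For $k=2^l+\sum_{j<l}b_j2^j$ with $b_j\in\{0,1\}$, the map $L_k$ does the following:
\begin{enumerate}
\item It selects the block corresponding to $u_{l,l}$.
\item It applies $R_{l,l-1,b_{l-1}},\dots,R_{l,0,b_0}$ and then $R_l$, each to the last tensor factor.
\item It applies the isometry $W_{\pi_j}$ to each resulting factor of type $y_j$.
\end{enumerate}
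The result lies in $(\R^d)^{\otimes k}$. Since $\prod_j\Lambda_{l,j}\le\sqrt{3/2}$, we have $\|L_k\|\le2B$.

These maps can be used without writing them out. To compute the nonzero block of $L_k^TL_k$, start from $\Gamma=R_l^TR_l$ and update $\Gamma\gets R_{l,j,b_j}^T(I\otimes\Gamma)R_{l,j,b_j}$ for $j=0,\dots,l-1$, omitting the identity factor when $b_j=0$. To apply $L_k^T$ to a product $x_1\otimes\dots\otimes x_k$, compute each $W_{\pi_j}^T$ along its binary tree and then apply the transposed matrices in reverse order. This takes time $k\cdot\poly(n,d,\ell)$. In particular, it gives any entry of the tensor $L_k\tilde\mu$.

\begin{theorem}\label{th:universal}
$\mathrm{UniversalCov}$ runs in time $\poly(n,d,\log K)$ and is $\rho$-zCDP, including the call held back. Put
\[
E=25\ell^2B^2\zeta^2=\tilde O\big(\sqrt{d/\rho}+\sqrt n/\rho^{1/4}\big).
\]
For every $\X\in\B_d^n$, the following hold with probability at least $1-\beta$.
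\begin{enumerate}
\item[(a)] For all $k<K$, $\op\big(X_i^{\otimes k}-L_kh(X_i)\big)^2\le E$.
\item[(b)] If $E\le n$, then $\|L_k\tilde\mu-M_k\|_F\le2\sqrt{E/n}$ for all $k<K$. If $E>n$, the zero tensor meets this bound.
\item[(c)] Given any one dot-product kernel, possibly chosen after the release, the remaining call and $\poly(n,d,K)$ time yield a family that is $\alpha$-accurate for $\bSigma(\X)$, with $\alpha=2E/n+\sum_{k\ge K}a_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are $sT$ calls in line 1, $\ell^2$ calls to $\mathrm{Fit}$, and one call for $\tilde\mu$. Assume \eqref{eq:good}. We first claim that each $\mathrm{Fit}$ with bound $\Lambda$ satisfies
\begin{equation}\label{eq:fit}
\op(v_i-Ru_i)\le3\Lambda\zeta .
\end{equation}

In each case $u_i=W^T\psi(X_i)$ for a gate $\psi$ with isometry $W$. Likewise $v_i=Y^T\chi(X_i)$ for an isometry $Y$, where $\chi$ is $\pi_l$, $\psi_{M_{l,j}}$, or $\pi_j\otimes\psi_{M_{l,j}}$. The combined dimension is at most $2r^2\le D_0$.

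Moreover, there is a map $A$ with $\|A\|\le\Lambda$ and $\op(\chi(X_i)-A\psi(X_i))\le1$. For $R_l$ this is Lemma~\ref{lm:decode}. In the other two cases, $M_{l,j+1}=M_{l,j}+2^j$. So $\chi$ consists exactly of the first, or the last, $M_{l,j}$ blocks of $\Lambda_{l,j}\psi_{M_{l,j+1}}$.

Take $R'=Y^TAW$. By Lemma~\ref{lm:circuit}, $\op(v_i-R'u_i)\le1+\Lambda\zeta\le2\Lambda\zeta$. Since $9\theta\le\zeta^2$, Lemma~\ref{lm:fit} proves \eqref{eq:fit}.

For (a), the case $k=0$ is exact. For $k\ge1$, compare the maps in the definition of $L_k$ with their targets one at a time. The error made by $R_{l,j,b_j}$ is a residual from \eqref{eq:fit}, tensored with vectors $y_{j'}(X_i)$ of norm at most $1$. It is then passed through the remaining maps. By Lemma~\ref{lm:schur}, it contributes at most
\[
3\Lambda_{l,j}\zeta\cdot B\prod_{j'<j}\Lambda_{l,j'}\le4B\zeta .
\]
The error made by $R_l$ contributes at most $3B\zeta$.

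If every map met its target, the result would be the tensor product of at most $l+1$ vectors $W_{\pi_j}W_{\pi_j}^T\pi_j(X_i)$, whose degrees add up to $k$. Removing each of these projections costs at most $\zeta$, by Lemmas~\ref{lm:schur} and~\ref{lm:circuit}. The total is at most $5(l+1)B\zeta\le\sqrt E$.

For (b), let $\mu=\frac1n\sum_ih(X_i)$. Part (a) gives $\|M_k-L_k\mu\|_F\le\sqrt{E/n}$. The map $h$ has first coordinate $1$, squared norm at most $\ell+1$, and dimension at most $(\ell+1)D_0$. Thus $\|\tilde\mu-\mu\|\le(\ell+1)^2\theta/n$, and
\[
\|L_k(\tilde\mu-\mu)\|_F\le2B(\ell+1)^2\theta/n\le E/n\le\sqrt{E/n}.
\]

For (c), use the feature map $\phi(x)=\bigoplus_k\sqrt{a_k}\,x^{\otimes k}$, and define $L$ by $Lz=\bigoplus_{k<K}\sqrt{a_k}L_kz$. Part (a) gives
\[
\op\big(\phi(X_i)-Lh(X_i)\big)^2\le E+n\sum_{k\ge K}a_k .
\]
From $L^TL=\sum_{k<K}a_kL_k^TL_k$, compute a matrix $H$ such that $W=LH$ is an isometry onto the range of $L$. Then $W^T\phi(x)=H^T\sum_{k<K}a_kL_k^Tx^{\otimes k}$ can be evaluated in time $\poly(n,d,K)$.

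Since $(I-WW^T)L=0$, the last display also bounds $\op((I-WW^T)\phi(X_i))^2$. Make the remaining call on the vectors $W^T\phi(X_i)$. Its error is at most $(\ell+1)\theta\le E/2$, and Lemma~\ref{lm:pca} completes the proof.
\end{proof}

\paragraph{Remark}
Write $\kappa(t)=\sum_ka_kt^k$. Then $\sum_{k\ge K}a_k\le2(\kappa(1)-\kappa(1-1/K))$. For a fixed kernel that is H\"older continuous at $1$, some $K=\poly(n)$ therefore makes this tail at most $1/n$. Given the coefficients, part (c) and \eqref{eq:sampling} yield error $\tilde O(\sqrt d/n+1/\sqrt n)$ for $\bSigma(\D)$ in polynomial time, at constant $\rho$. On the sphere, this includes the Laplace kernel $e^{-\|x-y\|}$ and the arc-cosine kernel $1-\arccos\langle x,y\rangle/\pi$. Both also satisfy the hypothesis of Theorem~\ref{th:lower}.

\section{Extension to pure-DP}

Only $\NG$ needs to change. By \cite[Theorem 1.2]{dNM26}, for $w_i\in\B_D$ there is a polynomial-time $\varepsilon_0$-DP algorithm that releases $\sum_iw_iw_i^T$ with operator-norm error $O(D/\varepsilon_0)$, with probability $1-2^{-\Omega(D)}$.

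Use it with $\varepsilon_0=\varepsilon/m$, where $\varepsilon\le1$. Pad each input with $O(\log(2m/\beta))$ zero coordinates, and restrict and symmetrize the output. The $m$ calls are $\varepsilon$-DP by basic composition. With probability $1-\beta$, every call in dimension $D$ has error at most $\nu D$, where now $\nu=Cm\log(2m/\beta)/\varepsilon$. The choice
\[
\theta=\nu d+(4\nu T^2n^2)^{1/3}
\]
gives $\nu D_0\le\theta$ and restores \eqref{eq:good}. The utility proofs used nothing else about the noise, so we obtain the following.

\begin{theorem}\label{th:pure}
Under $\varepsilon$-DP, Theorems~\ref{th:circuit} and~\ref{th:universal} hold with, respectively,
\[
\alpha=\tilde O\left(\poly(s)\left(\frac d{\varepsilon n}+\frac1{(\varepsilon n)^{1/3}}\right)\right)
\qquad\text{and}\qquad
\frac En=\tilde O\left(\frac d{\varepsilon n}+\frac1{(\varepsilon n)^{1/3}}\right).
\]
\end{theorem}

When $d\le\varepsilon n\le d^{3/2}$, all moments of order below $K$ are thus released with Frobenius error $\tilde O(\sqrt{d/(\varepsilon n)})$. This matches, up to logarithmic factors, the lower bound of \cite[Theorem 1.6]{dNM26} for any single fixed order $k\ge2$.

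\appendix

\section{The lower bound for kernel PCA}

For the linear kernel, the need for $\sqrt d$ samples is known from~\cite{DTTZ14}. The following bound holds for each nonlinear kernel separately. Its first half is a packing argument in the style of~\cite{BS16}.

\begin{theorem}\label{th:lower}
There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, and let $\kappa$ agree on the unit sphere with a dot-product kernel for which $\gamma:=\sum_{k\ge1}a_k\ge1/2$. Suppose that, for every distribution $\D$ on the sphere, a $\rho$-zCDP algorithm given $n$ samples is $\alpha$-accurate for $\bSigma(\D)$ with probability at least $0.9$. Then, whichever feature map is used,
\[
\alpha\ge c\min\left\{1,\ \frac{\sqrt d}{\sqrt\rho\,n}+\frac1{\sqrt n}\right\}.
\]
\end{theorem}

The hypothesis holds for both polynomial kernels of Example 1 when $k\ge1$. It also holds for the Gaussian kernel with $\sigma\le1$, for which $\gamma=1-e^{-1/\sigma^2}$.

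\begin{proof}
We use only one consequence of accuracy:
\begin{equation}\label{eq:two}
\tr(\Pi_2\bSigma)\ge\lambda_1(\bSigma)+\lambda_2(\bSigma)-2\alpha .
\end{equation}

\emph{The privacy term.} Choosing random sign vectors gives a set $\mathcal Z$ of at least $e^{d/20}$ unit vectors with $|\langle z,z'\rangle|\le1/2$ for all distinct $z,z'$. For such a pair,
\[
\|\phi(z)-\phi(z')\|^2=2\sum_{k\ge1}a_k(1-\langle z,z'\rangle^k)\ge\gamma .
\]
Fix a unit vector $x_0$ and put $\tau=\min\{1,\sqrt{d/\rho}/(50n)\}$. Draw $z$ uniformly from $\mathcal Z$, and let $\D_z=(1-\tau)\delta_{x_0}+\tau\delta_z$. Let $O$ be the algorithm's output on $n$ samples from $\D_z$.

The sample differs from the all-$x_0$ dataset in at most $b\sim\mathrm{Bin}(n,\tau)$ records. Lemma~\ref{lm:zcdp} and convexity of the KL divergence bound the mutual information:
\[
I(z;O)\le\rho\,\mathbf Eb^2\le d/2500+\sqrt d/50 .
\]

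Suppose that $\alpha\le\tau/64$. Since $\bSigma(\D_z)$ has rank at most two, \eqref{eq:two} implies $\tau\|(I-\Pi_2)\phi(z)\|^2\le2\alpha$. So $\phi(z)$ lies within $\sqrt\gamma/4$ of the range of $\Pi_2$. The elements of $\mathcal Z$ with this property project to points of a unit disc that are $\sqrt\gamma/2$ apart. There are at most $(1+4/\sqrt\gamma)^2\le50$ of them.

Guessing one at random recovers $z$ with probability at least $0.018$. By Fano's inequality, this probability is at most $20(I(z;O)+\ln2)/d$, which is below $0.01$ for large $d$. Hence $\alpha>\tau/64$.

\emph{The sampling term.} Let $x_1,x_2,x_3$ be orthonormal, and let $\bar\D$ be uniform on them. The nonzero eigenvalues of $\bSigma(\bar\D)$ are $a_0+\gamma/3$, $\gamma/3$ and $\gamma/3$. Put $\eta=1/(15\sqrt n)$. Let $\D_j$ give mass $1/3+2\eta$ to $x_j$ and $1/3-\eta$ to each of the other two points.

The difference of the features of those two points is an eigenvector of $\bSigma(\D_j)$, with eigenvalue $\gamma(1/3-\eta)$. This operator has trace $a_0+\gamma$ and rank three, so its top two eigenvalues sum to at least $a_0+2\gamma/3+\gamma\eta$.

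We have $\mathrm{KL}(\D_j\|\bar\D)\le18\eta^2$. By Pinsker's inequality, $\D_j^n$ and $\bar\D^n$ are within total variation distance $0.2$. On a sample from $\bar\D$, the output therefore fails to be accurate for $\bSigma(\D_j)$ with probability at most $0.3$. So some output is accurate for all three. Averaging \eqref{eq:two} over $j$ for this output gives
\[
a_0+2\gamma/3\ \ge\ \tr(\Pi_2\bSigma(\bar\D))\ \ge\ a_0+2\gamma/3+\gamma\eta-2\alpha .
\]
Thus $\alpha\ge1/(60\sqrt n)$. The two bounds together prove the theorem.
\end{proof}

\section{The lower bound in Frobenius norm}\label{app:frob}

We record that the worst-case bounds discussed in~\cite{DLY22} are tight. The proof embeds many mean estimation problems in one off-diagonal block, as in~\cite{BUV14,dNM26}.

\begin{theorem}
For $d\ge16$, every $\rho$-zCDP estimator $\tilde M$ of $M_2$ has, on some $\X\in\B_d^n$,
\[
\mathbf E\|\tilde M-M_2\|_F^2=\Omega\left(\min\left\{1,\ \frac{\sqrt d}{\sqrt\rho\,n},\ \frac{d^2}{\rho n^2}\right\}\right).
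\]
\end{theorem}

\begin{proof}
Put $d'=\lfloor d/2\rfloor$, $b=\min\{n,\lfloor\sqrt{d'/(8\rho)}\rfloor\}\ge1$, and $q=\min\{d',\lfloor n/b\rfloor\}$. Draw $z_1,\dots,z_q$ independently and uniformly from $\{\pm1\}^{d'}$. The dataset contains $b$ copies of each $(\mathbf e_j\oplus z_j/\sqrt{d'})/\sqrt2$, where $\mathbf e_j\in\R^{d'}$, and its other records are zero. An off-diagonal block of $M_2$ then has the entries $bz_{ja}/(2n\sqrt{d'})$.

By independence and Lemma~\ref{lm:zcdp}, for each $j$,
\[
\sum_aI(z_{ja};\tilde M)\le I\big(z_j;\tilde M\mid(z_{j'})_{j'\ne j}\big)\le\rho b^2\le d'/8 .
\]
Pinsker's inequality gives $\mathbf E\operatorname{Var}(z_{ja}\mid\tilde M)\ge1-2I(z_{ja};\tilde M)$. The expected squared error on this block is therefore at least $3qb^2/(16n^2)$. Substituting $b$ and $q$ gives the claim.
\end{proof}

\end{document}
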